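# How Much Can Retention Buy? Sharp Limits on Windowed Replay for Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Continual Learning chooses a replay distribution so as to lower real-time error. Its leading example, the Window algorithm of Lanzillotta et al. (2026), trains on the last $W$ tasks. We determine how much this algorithm can gain over plain fine-tuning. We consider quadratic tasks of equal duration with spectra in $[\mu,L]$, learned by gradient descent with a common step size $\eta\le 1/L$, and compare long-run excess errors. With $\kappa=L/\mu$, we prove that on every task sequence, for every window size and task duration, the *Replay Gain* is $O(\kappa^{3/4})$. A three-dimensional example with $W=3$ attains this order. If the task Hessians commute, the gain is at most an absolute constant, although the extremal example is within $O(\kappa^{-1/8})L$ of a commuting family. For $W=3$, a large gain is possible exactly when the task duration lies well between $1/(\eta L)$ and $\kappa^2/(\eta L)$. Finally, among all replay rules that never raise the weight of an old task, the largest gain for tasks of at least $1/(\eta L)$ steps is $\Theta(\kappa)$. The upper bounds extend to fresh-sample gradient noise; the examples use exact gradients.

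## 1 Introduction

A continual learner can use its past in two ways: it can keep its parameters, and it can keep training on old data. Lanzillotta et al. (2026) study the value of the past under the *Average Lifelong Error* (ALE) of Kumar et al. (2025), which charges the learner its loss on the current task at every step. They compare Joint-Task Learning (JTL), which replays everything, with Independent-Task Learning (ITL), which restarts at every task. They then propose the Window algorithm as an intermediate choice.

A comparison with ITL credits replay with both uses of the past. To isolate the value of old data, the baseline must be *fine-tuning* (FT), which keeps its parameters and replays nothing. Lanzillotta et al. identify this baseline and leave its benchmarking to future work. We ask how far any tuning of the Window, and any of a broad class of its successors, can improve on it.

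The answer depends on the geometry of the tasks. When their curvatures are aligned, a window is worth a constant factor at most. When they are slightly misaligned, old tasks can move the parameters a long way in a direction that the current task barely measures. This produces a polynomial gain, and we find its exact exponent.

**Contributions.** For quadratic tasks of equal duration and gradient descent with step size $\eta\le1/L$:

1. We prove that the Window's long-run excess ALE is at least $c\kappa^{-3/4}$ times that of FT, uniformly in the dimension, window size and task duration (Theorem 2).
2. We construct a matching example with $W=3$. When $\eta=1/L$, it holds against FT with every step-size schedule in $[0,1/L]$ (Theorem 3).
3. We locate the two task durations between which a three-task window can gain a large factor. The upper one is quadratic in $\kappa$ (Theorem 4).
4. We show that commuting Hessians limit the Window's gain to an absolute constant (Theorem 5). Under random-walk drift with a shared Hessian, $W=1$ is exactly optimal, which corrects the finite optimal window derived by Lanzillotta et al. (Proposition 1).
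5. We show that replay rules with fading weights gain at most $O(\kappa)$ on tasks of at least $1/(\eta L)$ steps, and that a fixed mixture of FT and JTL attains this order (Theorem 6).

## 2 Background & Setup

### 2.1 Tasks and real-time error

Tasks $k=1,2,\dots$ each last $N$ steps. Task $k$ has excess loss
$$f_k(\theta)=\tfrac12\|\theta-a_k\|_{H_k}^2,\qquad \mu I\preceq H_k\preceq LI,\qquad \kappa=L/\mu,$$
where $\theta\in\mathbb R^d$ and $\|v\|_H^2=v^\top Hv$. The solutions $a_k$ are arbitrary. The step size satisfies $0<\eta\le1/L$, and
$$\ell=\eta LN$$
is the *normalized task duration*. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

### 2.2 Replay processes

A *replay rule* assigns weights $w_j^k\ge0$ to the tasks $j\le k$, with $\sum_jw_j^k=1$. During task $k$ it descends $F_k=\sum_jw_j^kf_j$:
$$y_{k,s+1}=y_{k,s}-\eta\nabla F_k(y_{k,s})\quad(0\le s<N),\qquad y_{k+1,0}=y_{k,N}.$$
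Its real-time loss is $Y_k=\sum_{s<N}f_k(y_{k,s})$. With $Y(K)=\sum_{k\le K}Y_k$, its excess ALE is $Y(K)/(KN)$.

- **JTL** uses $w_j^k=1/k$.
- The **Window** is uniform on $\mathcal W_k=\{k-W+1,\dots,k\}$, truncated when $k<W$.
- **FT** is the Window with $W=1$. We write $x_{k,s}$, $X_k$ and $X(K)$ for its iterates and losses.

All agents start at the same point $y_0$.

## 3 Replay Gain

**Definition (Replay Gain).** On a task sequence with $X(K)\to\infty$, the Replay Gain of a rule is
$$\mathrm{RG}=\limsup_{K\to\infty}\frac{X(K)}{Y(K)}.$$

On the excluded sequences, the excess ALE of FT is already $O(1/K)$. An upper bound on RG is a lower bound on the error of the replay rule, valid on each individual sequence.

### 3.1 The Continuous Drift Model

The Window was introduced in a model where it has nothing to gain over FT.

**Proposition 1 (No gain under random-walk drift).** *Let $H_k=H$ and $a_k=a_{k-1}+\zeta_k$, with $a_0$ fixed and $\zeta_k$ i.i.d., centered and square-integrable. At every step, the expected loss of FT is at most that of any replay rule with deterministic weights. If $\zeta_1$ is not almost surely zero, every $W\ge2$ has strictly larger long-run expected ALE than $W=1$.*

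This differs from the diffusive case of the optimal-window lemma of Lanzillotta et al., which gives $1<W^\star<\infty$. Their transient formula omits the cross term $(\mu_n-\mu_\infty)^\top H(\mu_\infty-a_k)$, where $\mu_n$ and $\mu_\infty$ are the agent's current and stationary means. That term vanishes for $W=1$ but not in general. Their reported advantage over JTL and restarted ITL is compatible with Proposition 1.

## 4 Quadratic-Loss Analysis

We now allow arbitrary solutions and Hessians. All proofs are in Appendix A.

### 4.1 A limit on every window

**Theorem 2 (Upper bound on the gain).** *Let $W\ge2$ and $z=W\min\{\ell,\sqrt{\ell W}\}$. On every task sequence, the Window satisfies*
$$\mathrm{RG}\le C\big(1+\min\{z^3,\ \kappa/z\}\big)\le 2C\kappa^{3/4}.$$

The two terms have different origins. A short memory holds little information that FT lacks, which gives $z^3$. A long memory makes the Window move so slowly that FT can follow it, which gives $\kappa/z$. They meet at $z=\kappa^{1/4}$.

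### 4.2 Three tasks attain the limit

**Theorem 3 (Matching example).** *For every sufficiently large $\kappa$, every $L>0$ and every $\eta\le1/L$, there are a duration with $\ell=\Theta(\sqrt\kappa)$ and a task sequence in $\mathbb R^3$ on which the Window with $W=3$ has*
$$\mathrm{RG}\ge c\kappa^{3/4}.$$
*This remains true if FT may use any sequence of step sizes in $[0,\eta]$. Every Hessian is within $C\kappa^{-1/8}L$ of a diagonal matrix in operator norm.*

The construction works like a lever. Three consecutive tasks measure the directions
$$e_1,\qquad u=(1,\epsilon,\epsilon^2),\qquad e_2,\qquad\text{with }\epsilon\asymp\kappa^{-1/8}.$$
The Window agent already fits the first two. The third asks it to change its second coordinate by $\epsilon$, which costs $O(\epsilon^2)$. This change puts the two older tasks in conflict, and replay resolves the conflict by sliding a unit distance along $e_3$. The current task hardly notices the slide.

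FT has a handle on $e_3$ only through the entry $\epsilon^2$ and the curvature floor $\mu$. It pays order $\epsilon^{-4}$ for the same distance. The ratio is $\epsilon^{-6}\asymp\kappa^{3/4}$.

### 4.3 Two Critical Task Durations

Lanzillotta et al. derive a Critical Task Duration beyond which JTL loses to ITL. For a window compared with FT, there are two thresholds.

**Theorem 4 (When a window can help).**

*(a) Let $A\ge1$ and $W\ge2$. If $\ell\le A$, then $\mathrm{RG}\le C(AW)^3$. If $\ell\ge\kappa^2/A$, then $\mathrm{RG}\le CA$.*

*(b) For every $\Lambda>0$ there is an $A$ such that, whenever $A\le\ell\le\kappa^2/A$, some task sequence in $\mathbb R^3$ gives $\mathrm{RG}\ge\Lambda$ for $W=3$.*

FT has essentially converged on each task once $\ell\gg\kappa$. Part (b) shows that replay can remain useful for a further factor of order $\kappa$ in duration.

### 4.4 Alignment matters

**Theorem 5 (Aligned tasks).** *If all $H_k$ commute, the Window satisfies $\mathrm{RG}\le C$, for all $d,\kappa,N,W$ and $\eta\le1/L$.*

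Commutativity is the Task Alignment assumption of Lanzillotta et al., who show that their JTL–ITL formulas have counterparts without it. For the comparison with FT, the assumption is decisive. By Theorems 3 and 5, a relative perturbation of the Hessians that tends to zero raises the possible gain from a constant to order $\kappa^{3/4}$.

## 5 Generalizing beyond the Window

### 5.1 Fading replay

Call a rule *fading* if $w_j^k\le w_j^{k-1}$ whenever $j<k$. This class contains JTL, every Window and exponential discounting. The weights may depend on the whole task sequence, including its future.

**Theorem 6 (The limit of fading replay).**

*(a) Let $\bar w=\limsup_kw_k^k$. Every fading rule satisfies*
$$\mathrm{RG}\le6+64\,\kappa\,\bar w\max\{1/\ell,\,2\bar w\}.$$
*In particular, JTL has $\mathrm{RG}\le6$, and every fading rule has $\mathrm{RG}\le134\kappa$ when $\ell\ge1$.*

*(b) Let $N=1$, $\eta=1/L$ and $\delta=\kappa^{-1/2}$. The fading rule*
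$$F_k=(1-\delta)f_k+\frac\delta k\sum_{j\le k}f_j$$
*has $\mathrm{RG}\ge\kappa/2000$ on a bounded task sequence in $\mathbb R^2$. This holds against FT with any step sizes in $[0,1/L]$.*

Thus the Window's best gain can be improved by a factor of order $\kappa^{1/4}$, and no further within this class when $\ell\geq 1$.

### 5.2 Gradient noise

Consider the idealized noise model of Lanzillotta et al., with fresh samples, batch size $B$ and label-noise variance $\sigma^2>0$. Gradient estimates are unbiased. Their conditional covariance equals $(\sigma^2/B)H_k$ for FT. For replay it is at least $(\sigma^2/B)\nabla^2F_k$, since sampling tasks adds variance.

**Proposition 7 (Noise).** *In this model, with deterministic weights and expected losses, each upper bound $\Lambda$ in Theorems 2, 4(a), 5 and 6(a) holds with $\max\{\Lambda,2\}$ in its place. Proposition 1 also continues to hold.*

## 6 Interdisciplinary Literature Review

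**Continual Learning.** The closest work is Lanzillotta et al. (2026), from which we take the model and the Window algorithm. Demidovich and Richtárik (2026) give minimax bounds for retention in noisy drifting regression. In their isotropic model, the current batch alone attains the optimal rate if the step size may be reduced. They reuse finite noisy batches and compare worst cases, whereas we compare two algorithms on each sequence. Evron et al. (2022) show that small angles between regression tasks govern worst-case forgetting. Our example also uses small angles, for a different objective.

**Online Learning.** Gofer and Mansour (2016) and Guzmán et al. (2021) prove best-case lower bounds for leader-following algorithms against a fixed comparator. Our question has the same spirit, with gradient descent as the comparator. The telescoping in Lemmas 10 and 11 is related to the be-the-leader argument (Kalai and Vempala, 2005). Hazan et al. (2017) analyze descent on sliding-window averages, evaluated on the averaged loss.

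**Tracking and Adaptive Filtering.** Lemma 9 is a variant of standard bounds for gradient descent (Cesa-Bianchi et al., 1996; Hassibi et al., 1996) and of dynamic-regret arguments (Zinkevich, 2003; Zhang et al., 2017). Madden et al. (2020) determine worst-case tracking errors in terms of $\kappa$ and use translating and rotating quadratics as examples. Reusing recent data to speed up learning on correlated inputs goes back at least to Ozeki and Umeda (1984). We know of no earlier sharp sequence-by-sequence comparison between windowed replay and fine-tuning, or of the separation in Theorems 3 and 5.

## 7 Discussion and Conclusion

The largest Replay Gain, over task sequences and durations, is as follows.

| Replay rule | Tasks | Largest gain |
|---|---|---|
| JTL | arbitrary quadratics | at most 6 |
| Window | commuting Hessians | $\Theta(1)$ |
| Window | arbitrary quadratics | $\Theta(\kappa^{3/4})$ |
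| Fading rules, $\ell\ge1$ | arbitrary quadratics | $\Theta(\kappa)$ |

In this model, a large real-time benefit from a window requires misaligned curvature. No description of the drift of the solutions alone can guarantee such a benefit.

**Limitations.** *Sharpness.* Theorem 2 is sharp after maximizing over $N$ and $W$, and at the thresholds of Theorem 4. We do not claim that it is sharp for every pair $(N,W)$. The constants are not optimized, and the proof of Theorem 3 as written needs $\kappa\ge4\cdot10^{10}$.

*Scope.* The results concern quadratic tasks and real-time excess loss. They do not cover momentum, rules that raise the weight of old tasks, or the statistical benefit of reusing a finite dataset.

## Appendix A: Theoretical proofs

**Notation.** Multiplying all losses by $\eta$, we assume $\eta=1$. Then $0<\mu\le L\le1$ and $\ell=LN$. Fix $K$ and write $X=X(K)$, $Y=Y(K)$. Sums over tasks stop at $K$, and $O(1)$ means bounded independently of $K$.

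| Symbol | Meaning |
|---|---|
| $x_k,\ y_k$ | end-of-task iterates $x_{k,N},\ y_{k,N}$ |
| $\Delta_k$ | $y_k-y_{k-1}$ |
| $r_{k,s}$ | $H_k^{1/2}(y_{k,s}-a_k)$ |
| $\bar y_k,\ \bar r_k$ | averages over $0\le s<N$ |
| $\bar H_k$ | $\nabla^2F_k$ |
| $\ell_1,\ \rho$ | $\min\{1,\ell\}$ and $\max\{1,\sqrt{\ell/W}\}$, so that $z=\ell W/\rho$ |

**Roadmap.** Section A.1 collects preliminary bounds. Sections A.2–A.5 prove Theorems 2–5 in order, Section A.6 proves Theorem 6, and Section A.7 proves the two propositions.

### A.1 Preliminary bounds

By Jensen's inequality,
$$\tfrac N2\|\bar r_k\|^2=Nf_k(\bar y_k)\le Y_k.\tag{1}$$

**Monotonicity.** In an eigenbasis of $\bar H_k$, each coordinate of $y_{k,s}$ moves monotonically toward the minimizer of $F_k$. Hence the convex hull of $y_{k,0},\dots,y_{k,N}$ has diameter $\|\Delta_k\|$. The same holds for FT.

**Padding.** For upper bounds on the Window, add tasks $f_j(\theta)=\frac\mu2\|\theta-y_0\|^2$ for $j\le0$, during which both agents rest at $y_0$, and always use full windows. From task $W$ on, the padded and original iterates approach each other by a factor $1-\mu$ per step. So $\sqrt Y$ changes by $O(1)$ and RG is unchanged.

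**Lemma 8 (The cost of moving).** *Let FT use any step sizes in $[0,1]$. Along an eigenvector of $H_k$ with eigenvalue $h$, its squared displacement during task $k$ is at most $\min\{4,2hN\}$ times the loss incurred along that eigenvector. In particular, $\|x_k-x_{k-1}\|^2\le4\ell_1X_k$.*

*Proof.* The errors satisfy $c_{s+1}=(1-\eta_sh)c_s$, and the loss is $\frac h2\sum_{s<N}c_s^2$. We have $(c_0-c_N)^2\le c_0^2-c_N^2\le2h\sum_s c_s^2$. Cauchy–Schwarz gives $(c_0-c_N)^2\le h^2N\sum_s c_s^2$. ∎

**Lemma 9 (FT follows slow comparators).** *Let $m=\mu N$. For any points $\theta_k$ with $\theta_0=y_0$,*
$$X\le6N\sum_kf_k(\theta_k)+4(1+1/m)\sum_k\|\theta_k-\theta_{k-1}\|^2.$$

*Proof.* For a task $f$ with Hessian $H$, we have $2\langle\nabla f(x),x-\theta\rangle=2f(x)-2f(\theta)+\|x-\theta\|_H^2$ and $\|\nabla f\|^2\le2f$. So a gradient step satisfies
$$\|x^+-\theta\|^2\le\|x-\theta\|^2-\|x-\theta\|_H^2+2f(\theta).\tag{2}$$
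Put $p_s=\|x_{k,s}-\theta_k\|^2$, $E_k=\sum_{s<N}\|x_{k,s}-\theta_k\|_{H_k}^2$, $\phi_k=2Nf_k(\theta_k)$ and $\gamma=m/(1+m)$. Summing (2) gives $E_k\le p_0-p_N+\phi_k$. Iterating it, with $(1-\mu)^N\le1-\gamma$, gives $\gamma p_0\le p_0-p_N+\phi_k$. Average these two inequalities and apply Young's inequality:
$$\tfrac12E_k+\|x_k-\theta_k\|^2\le(1-\tfrac\gamma2)p_0+\phi_k\le\|x_{k-1}-\theta_{k-1}\|^2+\tfrac2\gamma\|\theta_k-\theta_{k-1}\|^2+\phi_k.$$
Sum over $k$ and use $X_k\le E_k+\phi_k$. ∎

**Lemma 10 (Path energy).** *Consider a fading rule with $w_k^k\le w$ for all large $k$, where $w>0$. Let*
$$Z=\sum_k\|r_{k,0}\|^2,\qquad P=\sum_{k,s}\|y_{k,s+1}-y_{k,s}\|^2.$$
*Then*
$$P\le wZ+O(1),\qquad Z\le\frac{8Y}N\max\{1,2\ell w\}+O(1).$$
*For the padded Window, these hold with $w=1/W$ and without the $O(1)$ terms.*

*Proof.* Each step lowers $F_k$ by at least half its squared length. Also $F_k\le F_{k-1}+wf_k$ for large $k$. Telescoping gives the first bound.

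Let $P_k$ be the contribution of task $k$ to $P$. Then $\|r_{k,0}\|^2\le2\|r_{k,s}\|^2+2LsP_k$. Averaging over $0\le s<\tau$, for $\tau\le N$, and summing over $k$ gives
$$Z\le4Y/\tau+L(\tau-1)P.$$
Choose $\tau=\min\{N,1+\lfloor1/(2Lw)\rfloor\}$ and substitute the first bound. For the padded Window, $F_0(y_0)=0$ and $F_k\le F_{k-1}+f_k/W$ for every $k\ge1$. ∎

The next lemma is the central estimate. For the Window, let $G_k=WF_k-f_k$ be the total loss of the older tasks, and let $H_k^{\rm old}$ be its Hessian.

**Lemma 11 (The work done by one task).** *There are numbers $D_k\ge0$ with*
$$WF_k(y_k)+D_k\le G_k(y_{k-1})+\langle r_{k,0},\bar r_k\rangle,\tag{3}$$
*such that $D_k$ is at least each of*
$$\frac W{2N}\|\Delta_k\|^2,\quad\frac14\|\Delta_k\|_{H_k^{\rm old}}^2,\quad\frac12\|y_k-\bar y_k\|_{H_k}^2,\quad\frac1{2N}\sum_{s<N}\|y_{k,s}-y_{k-1}\|_{H_k^{\rm old}}^2.\tag{4}$$
*Moreover, $D:=\sum_kD_k\le6\rho Y/N$.*

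*Proof.* Drop the task index, so that the iterates are $y_0,\dots,y_N$. Put
$$b_s=\langle\nabla F(y_s),y_0-y_s\rangle,\qquad d_s=F(y_s)-F(y_N).$$
Expanding $WF(y_0)$ around $y_s$ gives
$$G(y_0)+\tfrac12\|r_0\|^2-\tfrac12\|r_0-r_s\|^2=WF(y_N)+Wd_s+Wb_s+\tfrac12\|y_s-y_0\|_{H^{\rm old}}^2.$$
The left side is at most $G(y_0)+\langle r_0,r_s\rangle$. Define $D_k$ as the average over $s<N$ of the last three terms on the right. This proves (3).

Monotonicity gives $b_s\ge0$ and $\langle\nabla F(y_N),y_s-y_N\rangle\ge0$. The latter implies $Wd_s\ge\frac12\|y_s-y_N\|_{H+H^{\rm old}}^2$. With the triangle inequality and Jensen's inequality, this proves the last three bounds in (4).

For the first bound, note that $d_s\ge\frac12\|\nabla F(y_s)\|^2$ and
$$\|y_{s+1}-y_0\|^2-\|y_s-y_0\|^2=2b_s+\|\nabla F(y_s)\|^2.$$
Hence $\sum_{s<N}(b_s+d_s)\ge\frac12\|\Delta_k\|^2$.

Finally, $G_{k+1}\le WF_k$ and $G_1$ vanishes at the initial point, so (3) telescopes. By (1) and Lemma 10,
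$$D\le\sum_k\langle r_{k,0},\bar r_k\rangle\le\sqrt{Z\cdot2Y/N}\le\sqrt{32}\,\rho Y/N.\qquad∎$$

### A.2 Proof of Theorem 2

**Step 1: the bound $\kappa/z$.** Apply Lemma 9 with $\theta_k=\bar y_k$. Monotonicity gives $\|\bar y_k-\bar y_{k-1}\|\le\|\Delta_k\|+\|\Delta_{k-1}\|$. Since $H_k^{\rm old}\succeq\frac12W\mu I$, the first two bounds in (4) give $(1+m)\|\Delta_k\|^2\le10ND_k/W$. Therefore
$$X\le6Y+\frac{160ND}{mW}\le\Big(6+960\,\frac\kappa z\Big)Y.\tag{5}$$

**Step 2: the Window's loss on its own objective.** Let $S=\sum_{k,s}F_k(y_{k,s})$. For $j\in\mathcal W_k\setminus\{k\}$, write
$$y_{k,s}-a_j=(\bar y_j-a_j)+\Big[(y_j-\bar y_j)+\sum_{j<i<k}\Delta_i+(y_{k,s}-y_{k-1})\Big].$$
The bracket has at most $W$ terms, so
$$f_j(y_{k,s})\le\|\bar r_j\|^2+W\Big(\|y_j-\bar y_j\|_{H_j}^2+\sum_{j<i<k}\|\Delta_i\|_{H_j}^2+\|y_{k,s}-y_{k-1}\|_{H_j}^2\Big).$$
Sum over $j,k,s$. Each $j$, and each pair $(j,i)$, occurs for at most $W-1$ values of $k$. By (1) and (4),
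$$WS\le2WY+W(2WN+4WN+2N)D,\qquad\text{so}\qquad S\le2Y+8WND.$$

Alternatively, the bracket has Euclidean norm at most $\sum_{i=j}^k\|\Delta_i\|$. Its squared $H_j$-norm is then at most $LW\sum_{i=j}^k\|\Delta_i\|^2$. Each $i$ occurs for at most $W^2$ pairs $(j,k)$, so the first bound in (4) gives $S\le2Y+2\ell WND$.

Combining the two estimates with $W\rho\ell_1\le z$,
$$S\le(2+48W\rho\ell_1)Y\le(2+48z)Y.\tag{6}$$

**Step 3: FT's loss on the Window's objective.** Let $R=\sum_{k,s}F_k(x_{k,s})$. For $1\le i<W$,
$$\sqrt{f_{k-i}(x_{k,s})}\le\sqrt{f_{k-i}(x_{k-i})}+\sqrt{L/2}\sum_{p=k-i+1}^k\|x_p-x_{p-1}\|.$$
FT's loss decreases within each task, so $Nf_j(x_j)\le X_j$. Minkowski's inequality and Lemma 8 give
$$\Big(\sum_{k,s}f_{k-i}(x_{k,s})\Big)^{1/2}\le(1+i\sqrt{2\ell\ell_1})\sqrt X.$$
This also holds for $i=0$. Since $W\sqrt{\ell\ell_1}\le z$, we obtain
$$\sqrt R\le(1+2z)\sqrt X.\tag{7}$$

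**Step 4: comparing the trajectories.** At any step let $e=x-y$, and let $f$ and $F$ be the current task and window objectives. Then
$$\tfrac12\|e^+\|^2-\tfrac12\|e\|^2=-\langle e,\nabla f(x)\rangle+\langle e,\nabla F(y)\rangle+\tfrac12\|\nabla f(x)-\nabla F(y)\|^2.$$
Write $e=(x-a_j)-(y-a_j)$ and use Cauchy–Schwarz. The three terms on the right are at most, respectively,
$$-2f(x)+2\sqrt{f(x)f(y)},\qquad2\sqrt{F(x)F(y)}-2F(y),\qquad\big(\sqrt{f(x)}+\sqrt{F(y)}\big)^2.$$
Initially $e=0$, so summing over all steps gives
$$X\le2\sqrt{XY}+2\sqrt{RS}+2\sqrt{XS}.$$
By (6) and (7), $X\le C(1+z^3)Y$. Together with (5), this proves the theorem, because $\min\{z^3,\kappa/z\}\le\kappa^{3/4}$. ∎

### A.3 Proof of Theorem 3

For $0<\epsilon\le1/10$, put
$$u=(1,\epsilon,\epsilon^2),\qquad v=(0,-\epsilon,1),\qquad\lambda=L/4,\qquad\alpha=L\epsilon^4/48,$$
$$M_1=\lambda e_1e_1^\top,\qquad M_2=\lambda uu^\top,\qquad M_3=\lambda e_2e_2^\top,\qquad\bar M=\tfrac13(M_1+M_2+M_3).$$
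Note that $M_1v=M_2v=0$.

**Lemma 12 (The lever).** *We have $\alpha I\preceq\bar M\preceq I$. The sequence $\tilde\xi_s=-(I-\bar M)^sv$ satisfies $\sum_{s\ge0}\|\tilde\xi_s\|_{M_3}^2\le9\epsilon^2$.*

*Proof.* Let $\gamma=\lambda/3$. For any $\xi$, put $p=\langle u,\xi\rangle$. Since $\xi_3=\epsilon^{-2}(p-\xi_1-\epsilon\xi_2)$, we have $\|\xi\|^2\le4\epsilon^{-4}(\xi_1^2+p^2+\xi_2^2)$. This gives $\bar M\succeq\alpha I$, and $\bar M\preceq I$ is immediate.

Along the recursion, $\|\xi^+\|^2\le\|\xi\|^2-\gamma p^2$, so $\gamma\sum p^2\le\|v\|^2\le2$. The second coordinate obeys $\xi_2^+=(1-\gamma)\xi_2-\gamma\epsilon p$. By convexity,
$$(\xi_2^+)^2\le(1-\gamma)\xi_2^2+\gamma\epsilon^2p^2.$$
Summing gives $\gamma\sum\xi_2^2\le\epsilon^2+2\epsilon^2$. Multiply by three. ∎

**The tasks.** Take $\epsilon=(400/\kappa)^{1/8}$ and $N=\lceil3/\alpha\rceil$. Then
$$144\epsilon^{-4}\le\ell\le145\epsilon^{-4},\qquad\mu N\le\epsilon^4/2.$$
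Begin with two tasks of Hessian $\mu I$ and solution $y_0$. Then repeat cycles of five tasks with Hessians
$$\mu I+M_1,\quad\mu I+M_2,\quad\mu I+M_3,\quad\mu I,\quad\mu I.$$
All five tasks of cycle $i$ have solution $\pi_i+v$, where $\pi_i$ is the Window's iterate at the start of the cycle. The Window is deterministic, so this defines a fixed task sequence. Put $\pi_0=\pi_1-v$.

The spectra lie in $[\mu,L]$. Only the second Hessian is not diagonal, and it is within $L\epsilon$ of the first.

**The Window's loss.** We show by induction that $\|\pi_{i+1}-\pi_i-v\|\le0.1$. This holds for $i=0$.

Within cycle $i$, let $\tilde y$ be the trajectory from $\pi_i$ when the $\mu I$ terms are deleted. It rests during the first two tasks, because $M_1v=M_2v=0$. During the third task, its error relative to $\pi_i+v$ is $\tilde\xi_s$. During the last two tasks, the norm of this error does not increase. So the error never exceeds $\|v\|$, and it ends below $e^{-3}\|v\|<0.06$.

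Let $\bar a$ be the average solution of the tasks in the current window. The true trajectory satisfies
$$y^+-\tilde y^+=(I-\bar H_k)(y-\tilde y)-\mu(\tilde y-\bar a).$$
The induction hypothesis gives $\|\tilde y-\bar a\|\le\|v\|+\|\pi_i-\pi_{i-1}\|\le3$. Hence $\|y-\tilde y\|\le15\mu N\le8\epsilon^4$ throughout the cycle, which closes the induction.

If the current task has Hessian $\mu I+M$ and solution $a$, then
$$f(y)\le\|\tilde y-a\|_M^2+64L\epsilon^8+\mu.$$
The first term is nonzero only during the third task. By Lemma 12, the loss per cycle is at most $9\epsilon^2+320\ell\epsilon^8+5\mu N\le C\epsilon^2$. Thus $\limsup Y/K\le C\epsilon^2$.

**FT's loss.** Each task has at most one unit eigenvector with eigenvalue above $\mu$, and its $e_3$-component is at most $\epsilon^2$ in absolute value. By Lemma 8, for any step sizes in $[0,1]$,
$$|\langle e_3,x_k-x_{k-1}\rangle|\le(2\epsilon^2+\sqrt{2\mu N})\sqrt{X_k}\le3\epsilon^2\sqrt{X_k}.$$
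The solutions advance at least $0.9$ along $e_3$ per cycle. Also $\|x_K-a_K\|\le\sqrt{2X/\mu}$. Therefore
$$0.18K-O(1)\le\big(3\epsilon^2\sqrt K+\sqrt{2/\mu}\big)\sqrt X.\tag{8}$$
So $\liminf X/K\ge c\epsilon^{-4}$, and $\mathrm{RG}\ge c\epsilon^{-6}\ge c'\kappa^{3/4}$. ∎

### A.4 Proof of Theorem 4

Part (a) follows from Theorem 2. In the first case $z\le AW$, and in the second $z\ge\min\{\ell,\sqrt\ell\}\ge\kappa/A$.

For (b), fix $\epsilon\le1/10$. Below, $o(1)$ tends to zero as $A\to\infty$, uniformly over $A\le\ell\le\kappa^2/A$. This range forces $\kappa\ge A$.

Use cycles of four tasks with Hessians
$$\mu I+M_1,\quad\mu I+M_2,\quad\mu I+M_3,\quad(\mu+\lambda)I.$$
In cycle $i$, the first two have solution $iv$ and the last two have solution $(i+1)v$. Every full window has $\bar H_k\succeq\alpha I$. Since $M_1v=M_2v=0$, the gradient $\nabla F_k(a_k)$ equals $0$, $0$, $\frac23\mu v$ and $\frac13\mu v$ at the four positions of a cycle.

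Write $y_{k,s}-a_k=\tilde\xi_s+d_s$, using Lemma 12 for the third task and $\tilde\xi_s=0$ for the others. Then $d_0=y_{k-1}-a_{k-1}$ is the previous task's final error, and
$$d_{s+1}=(I-\bar H_k)d_s-\mu\tilde\xi_s-\nabla F_k(a_k).$$
The forcing term has norm at most $2\mu$. Hence
$$\|d_s\|\le(1-\alpha)^s\|d_0\|+b,\qquad b=2\mu/\alpha=96/(\kappa\epsilon^4).$$

The final error of a task is therefore at most $e^{-\alpha N}(\|v\|+\|d_0\|)+b$. Since $\alpha N\to\infty$ and $b\to0$, we have $\limsup_k\|d_0\|=o(1)$. The loss of a task is at most
$$\sum_s\|\tilde\xi_s\|_{H_k}^2+L\sum_s\|d_s\|^2\le9\epsilon^2+\frac{2\mu}\alpha+\frac{2L}\alpha\|d_0\|^2+2\ell b^2.$$
As $\ell/\kappa^2\le1/A$, this gives $\limsup Y/K\le9\epsilon^2+o(1)$.

For FT, Lemma 8 gives $\|x_k-x_{k-1}\|\le2\sqrt{X_k}$, while the solutions advance by at least $1$ every four tasks. As in (8), $\liminf X/K\ge1/64$. Choose $\epsilon$ small and then $A$ large. ∎

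### A.5 Proof of Theorem 5

In a common eigenbasis the coordinates decouple, so it suffices to prove $X\le CY$ when $d=1$. Write
$$h_j=H_j,\qquad\beta_j=Nh_j,\qquad\beta_k^{\rm old}=NH_k^{\rm old},\qquad g_j=Nf_j=\tfrac12\beta_j(\theta-a_j)^2.$$
Steps 1–3 prove
$$W\sum_k\Delta_k^2\le CY,\tag{9}$$
and Step 4 deduces the theorem.

**Step 1: ordinary tasks.** Put $\Gamma=360$. Call task $k$ *dominant* if $\beta_k>\Gamma(W+\beta_k^{\rm old})$, and *ordinary* otherwise. By (1) and (4),
$$ND_k\ge\tfrac16(W+\beta_k^{\rm old})\Delta_k^2,\qquad Nr_{k,0}\bar r_k\le2Y_k+\sqrt{2\beta_kY_k}\,|\Delta_k|.$$
For an ordinary task, (3) and Young's inequality therefore give
$$\sum_{j\in\mathcal W_k}g_j(y_k)+\frac W{12}\Delta_k^2\le\sum_{j\in\mathcal W_k\setminus\{k\}}g_j(y_{k-1})+8\Gamma Y_k.\tag{10}$$

**Step 2: a run of ordinary tasks.** Let $p$ be dominant or $p=0$. Let $q$ be the next dominant task, or $K+1$ if there is none. Put
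$$Y_{(p)}=\sum_{p<k<q}Y_k,\qquad\Phi_p=\sum_{j\in\mathcal W_p}|g_j'(y_p)|,\qquad\Psi_p=\Phi_p^2/\beta_p.$$
Note that $\Psi_0=0$. Define $\hat g_j=\frac12\beta_j(\theta-y_p)^2$ for $j\le p$, and $\hat g_j=g_j$ for $j>p$. Set
$$E_k=\sum_{j\in\mathcal W_k}\hat g_j(y_k),\qquad E^*=\max_{p\le k<q}E_k.$$

For $p<k<q$, inequality (10) is unchanged if each $g_j$ with $j\le p$ is replaced by
$$g_j-g_j(y_p)=\hat g_j+g_j'(y_p)(\theta-y_p).$$
Make this replacement and telescope from $p+1$ to $k$, discarding the nonnegative terms $\hat g_j$ of departed tasks.

Each $j\in\mathcal W_p$ leaves exactly one linear term. It is evaluated at some $y_i$ with $p\in\mathcal W_i$, where $|y_i-y_p|\le\sqrt{2E^*/\beta_p}$. Thus
$$E_k+\frac W{12}\sum_{p<i\le k}\Delta_i^2\le8\Gamma Y_{(p)}+\sqrt{2\Psi_pE^*}\le8\Gamma Y_{(p)}+\Psi_p+\tfrac12E^*.$$
It follows that
$$\max\Big\{E^*,\ \frac W{12}\sum_{p<k<q}\Delta_k^2\Big\}\le16\Gamma Y_{(p)}+2\Psi_p.\tag{11}$$

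**Step 3: the next dominant task.** Suppose $q\le K$. Let $\theta^*$ minimize $F_q$, and let $\nu=N\bar H_q=(\beta_q+\beta_q^{\rm old})/W>\Gamma$. Summing the updates gives $\Delta_q=-\nu(\bar y_q-\theta^*)$. Since $y_q$ lies between $\bar y_q$ and $\theta^*$,
$$|y_q-\bar y_q|\le|\Delta_q|/\nu,\qquad\bar y_q-y_{q-1}=\vartheta\Delta_q\ \text{ for some }\vartheta\in[\tfrac12,1].$$

As in Lemma 8, $\sum_{s<N}(y_{q,s}-\theta^*)^2\ge\Delta_q^2/(2\bar H_q)$. Using $h_q/\bar H_q\ge W/2$,
$$Y_q\ge\frac{h_q}2\sum_{s<N}(y_{q,s}-\bar y_q)^2\ge\frac{h_q}{2\bar H_q}\Big(\frac12-\frac1\nu\Big)\Delta_q^2\ge\frac W{16}\Delta_q^2.\tag{12}$$

Next let $\Phi^-=\sum_{j\in\mathcal W_q\setminus\{q\}}|g_j'(y_{q-1})|$. For $j\le p$ we have $g_j'=g_j'(y_p)+\hat g_j'$. Such tasks occur in $\Phi^-$ only if $p\in\mathcal W_q$, in which case $\beta_p\le\beta_q^{\rm old}$. Cauchy–Schwarz gives
$$\Phi^-\le\sqrt{\beta_q^{\rm old}}\,\big(\sqrt{2E^*}+\sqrt{\Psi_p}\big).$$

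Put $\phi=\sqrt{2\beta_qY_q}$, so that $|g_q'(\bar y_q)|\le\phi$ by (1). The identity $W\Delta_q=-\sum_{j\in\mathcal W_q}g_j'(\bar y_q)$ gives
$$(W+\vartheta\beta_q^{\rm old})|\Delta_q|\le\phi+\Phi^-.$$
Since $\beta_q/\nu\le W$,
$$\Phi_q\le\phi+\Phi^-+(W+\beta_q^{\rm old})|\Delta_q|\le3(\phi+\Phi^-).$$
Dominance and (11) now give
$$\Psi_q\le36Y_q+\frac{18}\Gamma(4E^*+2\Psi_p)\le36Y_q+1152Y_{(p)}+\tfrac12\Psi_p.$$
Summing over dominant tasks yields $\sum_p\Psi_p\le CY$. With (11) and (12), this proves (9).

**Step 4: comparison on blocks.** Index all steps by $t$, and put $e_t=x_t-y_t$, $\omega_t=y_{t+1}-y_t$ and $U=\sum_th_te_t^2$. Then $X\le U+2Y$.

Split the tasks into blocks of $W$. Block $0$ consists of padding tasks, and the last block may be shorter. Let $V_i$ be the total variation of $y$ in block $i$. By monotonicity and (9), $\sum_iV_i^2\le CY$.

Let $J$ be the union of blocks $i-1$ and $i$. Write $U_J,Y_J,V_J$ for the corresponding totals, $b=\sum_{j\in J}\beta_j$, and $\hat e_i$ for the maximum of $|e_t|$ on $J$, endpoints included.

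Put $e_t'=x_{t+1}-y_t=e_{t+1}+\omega_t$. Apply (2) with $\theta=y_t$, use $e_{t+1}^2\le e_t'^2+2|e_{t+1}||\omega_t|$, and sum:
$$U\le2Y+2\sum_i\hat e_iV_i.\tag{13}$$

Some step of $J$ has $e_t^2\le U_J/b$. Since $e_t'=e_t-h_t(e_t+y_t-a_t)$, we also have
$$|e_t'^2-e_t^2|\le4h_te_t^2+8f_t(y_t),\qquad|e_{t+1}^2-e_t'^2|\le2\hat e_i|\omega_t|+\omega_t^2.$$
Hence $\hat e_i^2\le U_J/b+4U_J+8Y_J+2\hat e_iV_J+V_J^2$, which implies
$$\hat e_i^2\le16(1+1/b)(U_J+Y_J+V_J^2).$$

Block $i$ has at most $NW$ steps and replays only tasks in $J$. By (1),
$$V_i\le\sum_{j\in J}\beta_j\big(|\bar y_j-a_j|+V_J\big)\le\sqrt{2bY_J}+bV_J.$$
Also $V_i\le V_J$, so $V_i^2\le4\min\{1,b\}(Y_J+V_J^2)$.

Because $(1+1/b)\min\{1,b\}\le2$, the dependence on $b$ cancels in the product $\hat e_iV_i$. Each block belongs to at most two sets $J$. Cauchy–Schwarz in (13) gives $U\le2Y+C\sqrt{(U+Y)Y}$, so $U\le CY$. ∎

### A.6 Proof of Theorem 6

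**Part (a).** Apply Lemma 9 with each step regarded as a task of duration one, and with the replay iterates as comparators. This gives $X\le6Y+8P/\mu$. For any $w>\bar w$, Lemma 10 yields
$$X\le\big(6+64\kappa w\max\{1/\ell,2w\}\big)Y+O(1).$$
Let $w\downarrow\bar w$.

**Part (b).** Here $L=1$ and $\mu=\delta^2$. Take
$$a_k=n_k=(\cos k\delta,\sin k\delta),\qquad H_k=\mu I+(1-\mu)n_kn_k^\top.$$
The average $\hat H_k=\frac1k\sum_{j\le k}H_j$ tends to $\frac{1+\mu}2I$. So $\bar H_k=(1-\delta)H_k+\delta\hat H_k\succeq\frac\delta2I$ for large $k$.

The replay error $\xi_k=y_{k-1}-n_k$ obeys
$$\xi_{k+1}=(I-\bar H_k)\xi_k-\nabla F_k(n_k)+n_k-n_{k+1}.$$
The forcing term has norm at most $2\delta+\delta$, so $\limsup\|\xi_k\|\le6$. Since $n_k^\top(I-\bar H_k)=\delta n_k^\top(I-\hat H_k)$, we get $\limsup|\langle n_k,\xi_{k+1}\rangle|\le9\delta$. Hence $\limsup|\langle n_k,\xi_k\rangle|\le15\delta$, and
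$$\limsup Y/K\le\tfrac12(225+36)\mu\le131\mu.$$

For FT, write $x_{k-1}=(1+p_k)n_k+q_kn_k^\perp$ with $n_k^\perp=(-\sin k\delta,\cos k\delta)$. Then $X_k=\frac12(p_k^2+\delta^2q_k^2)$. A step of size $\eta_k\in[0,1]$ gives
$$q_{k+1}=-\big(1+(1-\eta_k)p_k\big)\sin\delta+(1-\eta_k\mu)q_k\cos\delta.$$
Consequently,
$$\tfrac56\delta\le\sin\delta\le q_k-q_{k+1}+\delta|p_k|+\tfrac32\delta^2|q_k|\le q_k-q_{k+1}+3\delta\sqrt{X_k}.$$
Sum over $k<K$ and use $|q_K|\le\sqrt{2X/\mu}$. This gives $\liminf X/K\ge(5/18)^2>1/13$. Thus $\mathrm{RG}\ge\kappa/(13\cdot131)>\kappa/2000$. ∎

### A.7 Proofs of Propositions 1 and 7

**Proposition 1.** Work along an eigenvector of $H$ with eigenvalue $h$. After $t$ steps, during task $k$, the error is
$$(1-h)^t(y_0-a_0)-\sum_{j\le k}c_{j,t}\zeta_j.$$
The coefficient $c_{j,t}$ equals $1$ when task $j$ begins, and then evolves by
$$c_{j,t+1}=(1-h)c_{j,t}+h\sum_{i<j}w_i^k.$$
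All coefficients are nonnegative, and FT minimizes them simultaneously. The increments are independent and centered, so FT minimizes the expected squared error.

For $W\ge2$ and $j\ge W$, the coefficient one step after task $j$ begins exceeds FT's by $h(W-1)/W$. This gives a fixed positive excess loss per task. ∎

**Proposition 7.** The means follow the exact-gradient recursions. The expected loss is the loss at the mean plus $\frac12\operatorname{Tr}(H_k\Sigma_t)$, where $\Sigma_t$ is the parameter covariance. Put $\nu=\eta\sigma^2/B$, using the step size before rescaling.

For FT, $\Sigma^+=(I-H_k)\Sigma(I-H_k)+\nu H_k$. Since $(1-h)^2+h\le1$ on $[0,1]$, we have $\Sigma_t\preceq\nu I$.

For replay, $\Sigma^+\succeq(I-\bar H_k)\Sigma(I-\bar H_k)+\nu\bar H_k$. Since $\frac12(1-h)^2+h\ge\frac12$, induction gives
$$\Sigma_t\succeq\tfrac\nu2\big(1-(1-\mu)^{2t}\big)I.$$

So FT's cumulative variance term is at most twice that of replay, plus $O(1)$, and the latter grows linearly in $K$. Adding these terms to the bounds for the means proves the first claim.

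With a shared Hessian, the two covariance recursions have the same contraction, and replay has at least as much noise. Conditionally on the task sequence, its covariance therefore dominates FT's at every step. This proves the second claim. ∎
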